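# KKT OPTIMALITY CONDITIONS UNDER NON-SMOOTH CHANGES OF VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider inequality constrained problems with continuous, tangentially convex data and non-degenerate active constraints. Sisarat, Wangkeeree and Lee showed, under convexity-type hypotheses on the feasible set and a strict level set, that minimizers are KKT points and that non-trivial KKT points are global minimizers. We prove that weaker hypotheses of this type need only hold after a change of variables, taken from a class that contains all bi-Lipschitz and quasiconformal maps. Conversely, a suitable change of variables exists at every unique global minimizer where the Mangasarian–Fromovitz condition holds and the objective is locally Lipschitz and not Clarke critical. For $C^{1,\alpha}$ data, the change of variables and its inverse may be Hölder continuous with exponents $a$ and $b$ such that $ab>1/(1+\alpha)$. For $C^{2,\alpha}$ data, Slater's condition and convex image sets, $ab>1/(2+\alpha)$ gives necessity when at most two constraints are active, and sufficiency under strict complementarity. Examples show that both bounds are sharp.

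*2020 Mathematics Subject Classification.* 90C26, 90C46.

*Key words and phrases.* Non-convex optimization, tangentially convex function, hidden convexity, Hölder homeomorphism, Karush–Kuhn–Tucker conditions.

## 1. Introduction

A basic task in optimization is to decide from first-order information whether a feasible point is globally optimal. We study it for the problem

$$\text{(P)}\qquad \min f(x)\quad\text{subject to } x\in K:=\{x\in\mathbb R^n: g_i(x)\le 0,\ i=1,\dots,m\},$$

where $f,g_i:\mathbb R^n\to\mathbb R$ are continuous. If these functions are convex and Slater's condition holds, that is, some point satisfies all constraints strictly, then the Karush–Kuhn–Tucker (KKT) conditions characterize the minimizers.

In 2010, Lasserre [11] showed that, for differentiable constraints with nonzero active gradients, convexity of the $g_i$ can be replaced by convexity of $K$. Dutta and Lalitha [4] treated regular locally Lipschitz constraints. Martínez-Legaz [13] treated tangentially convex constraints and pseudoconvex objectives. For differentiable data, Ho [8] replaced convexity of $K$ by the following condition at the point $\bar x$ under study:

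$$\text{for each } y\in K \text{ there are } t_k\downarrow0 \text{ with } \bar x+t_k(y-\bar x)\in K. \tag{1.1}$$

Sisarat, Wangkeeree and Lee [18, Theorem 3.8] extended Ho's theorem to tangentially convex data. Under Slater's condition, non-degeneracy of the active constraints and (1.1), they proved that

1. if $\bar x$ is a global minimizer, then it is a KKT point;
2. if $\bar x$ is a non-trivial KKT point, and $L^<:=\{y:f(y)<f(\bar x)\}$ is convex with $\bar x\in\operatorname{cl}L^<$, then $\bar x$ is a global minimizer.

Other work weakens the constraint qualification [3, 15] or uses convexificators [9], while retaining convexity of $K$ or condition (1.1). We do not pursue those two directions. Our concern is the geometric hypotheses themselves. In statement 2 they force a hyperplane to separate $K$ from $L^<$, which excludes many non-convex problems.

A classical way past this restriction is to change variables, as in Ben-Tal [2]. The closest recent result is due to Fatkhullin, He, Lan and Wolf [6, Proposition 1]; see also [5]. It assumes that the *functions* become convex, that the change of variables has a Lipschitz inverse, and that it is differentiable at $\bar x$. Its proof transfers the KKT conditions by the chain rule. This route is unavailable in the setting of [18], because even a polynomial change of variables can destroy tangential convexity (Example 3.4).

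We therefore ask which changes of variables preserve statements 1 and 2, when only the *sets* $K$ and $L^<$ are transformed and the KKT conditions remain those of (P). Our answers, for non-degenerate active constraints, are as follows.

- Theorem 3.2 proves both statements under two conditions, (A) and (B), on the transformed sets. For tangentially convex data it admits all changes of variables of *order one* (Definition 2.1), including bi-Lipschitz and quasiconformal maps. A translation recovers [18, Theorem 3.8]. For $C^{1,\alpha}$ data it admits $a$-Hölder maps with $b$-Hölder inverse whenever $ab>1/(1+\alpha)$.
- Theorem 3.7 is a converse. Theorem 3.2 certifies every unique global minimizer at which the Mangasarian–Fromovitz condition holds and $f$ is locally Lipschitz and not Clarke critical.
- Theorem 3.9 lowers the bound to $ab>1/(2+\alpha)$ for $C^{2,\alpha}$ data, under Slater's condition and convexity of the transformed sets. Necessity then requires an independence condition, automatic for at most two active constraints. Sufficiency requires strict complementarity. The proof uses the Borsuk–Ulam theorem.

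Both bounds are sharp, and neither of the last two requirements can be omitted.

Section 2 contains definitions and three auxiliary lemmas. Section 3 contains the optimality conditions and the examples.

## 2. Preliminaries

We write $B(x,r)$ for the open Euclidean ball and $\mathbb S^{k-1}$ for the unit sphere of $\mathbb R^k$. Interior, closure and convex hull are denoted by int, cl and co. Throughout, $f$ and all $g_i$ are continuous, $\bar x\in K$ is fixed, and

$$I:=\{i:g_i(\bar x)=0\},\qquad L^<:=\{y:f(y)<f(\bar x)\},\qquad L:=\{y:f(y)\le f(\bar x)\}.$$

By *the data* we mean $f$ and $g_i$, $i\in I$. The cone of feasible directions of $E\subseteq\mathbb R^n$ at the origin is

$$D(E):=\{u\in\mathbb R^n: tu\in E\text{ for all sufficiently small }t>0\}.$$

Clearly $D(E_1\cap E_2)=D(E_1)\cap D(E_2)$.

A function $\varphi$ is *tangentially convex* at $\bar x$ if $\varphi'(\bar x,d):=\lim_{t\downarrow0}(\varphi(\bar x+td)-\varphi(\bar x))/t$ exists, is finite, and is convex in $d$. In that case $\varphi'(\bar x,\cdot)$ is the support function of the nonempty compact convex set

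$$\partial_T\varphi(\bar x):=\{\xi:\langle\xi,d\rangle\le\varphi'(\bar x,d)\text{ for all }d\}.$$

The constraints are *non-degenerate* if $0\notin\partial_Tg_i(\bar x)$ for every $i\in I$.

**Definition 2.1.** A *chart* is a homeomorphism $h$ from an open set $\Omega\supseteq K$ onto an open subset of $\mathbb R^n$, with $h(\bar x)=0$. We write $h(E)$ for $h(E\cap\Omega)$. The chart has *order* $s\ge1$ if for every $\varepsilon>0$ there is $c>0$ such that

$$0<\|x-\bar x\|<c,\quad \|y-x\|\le c\|x-\bar x\|^s\quad\Longrightarrow\quad y\in\Omega,\quad \|h(y)-h(x)\|\le\varepsilon\|h(x)\|. \tag{2.1}$$

**Remark 2.2.** (a) A chart is *quasisymmetric* near $\bar x$ if, for some increasing homeomorphism $\eta$ of $[0,\infty)$,

$$\frac{\|h(y)-h(x)\|}{\|h(z)-h(x)\|}\le\eta\Big(\frac{\|y-x\|}{\|z-x\|}\Big)$$

for all $x,y,z$ near $\bar x$ with $z\ne x$. Taking $z=\bar x$ shows that such a chart has order $1$. Bi-Lipschitz maps are quasisymmetric, and quasiconformal maps ($n\ge2$) are locally quasisymmetric [7, Chapter 11].

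(b) Let $a,b\in(0,1]$. A chart is *$(a,b)$-Hölder* if $h$ is $a$-Hölder near $\bar x$ and $h^{-1}$ is $b$-Hölder near $0$. Then $\|h(y)-h(x)\|\le C\|y-x\|^a$ and $\|x-\bar x\|^{1/b}\le C\|h(x)\|$ near $\bar x$, for some $C$. These two inequalities imply that $h$ has order $1/(ab)$.

**Definition 2.3.** Tangential convexity *of order* $1$ means tangential convexity. For $s>1$, a function $\varphi$ is tangentially convex *of order* $s$ at $\bar x$ if it is tangentially convex there and

$$\varphi(\bar x+d)\ge\varphi(\bar x)+\varphi'(\bar x,d)-o(\|d\|^s)\qquad(d\to0). \tag{2.2}$$

For $0<\alpha\le1$, the class $C^{k,\alpha}$ consists of the functions whose $k$-th derivatives exist and are $\alpha$-Hölder near $\bar x$. A $C^{1,\alpha}$ function has every order $s<1+\alpha$. A *weakly convex* function, meaning that $\varphi+\rho\|\cdot\|^2$ is convex near $\bar x$ for some $\rho$, has every order $s<2$.

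We shall need three standard facts.

**Lemma 2.4.** *Let $E$ be a relatively closed subset of an open neighborhood of $0$. If $\operatorname{int}D(E)\ne\emptyset$, then there are an open ball $U$ and $\tau>0$ such that $tU\subseteq E$ for $0<t\le\tau$.*

*Proof.* Take an open ball $U_0\subseteq D(E)$. For large $k$, the sets $\{u\in U_0:tu\in E\text{ for all }t\in(0,1/k]\}$ are closed in $U_0$, and together they cover $U_0$. By Baire's theorem one of them contains a ball. □

**Lemma 2.5** (Fritz John rule, cf. [16]). *Let the data be tangentially convex at a local minimizer $\bar x$. Then there are $\xi_0\in\partial_Tf(\bar x)$, $\xi_i\in\partial_Tg_i(\bar x)$ and $\lambda_0,\lambda_i\ge0$ ($i\in I$), with the multipliers not all zero, such that $\lambda_0\xi_0+\sum_{i\in I}\lambda_i\xi_i=0$.*

*Proof.* Otherwise $0$ can be strictly separated from the compact convex hull of these subdifferentials. This gives $d$ with $f'(\bar x,d)<0$ and $g_i'(\bar x,d)<0$ for $i\in I$. Then $\bar x+td\in K\cap L^<$ for small $t>0$, a contradiction. □

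**Lemma 2.6** (cf. [14, Section 5.3]). *Let $N\subseteq\mathbb R^n\setminus\{0\}$ be nonempty with $N=-N$. Then, for some $k\ge1$, there is a continuous map $\mathbb S^{k-1}\to N$ that has no continuous $N$-valued extension to the closed unit ball.*

*Proof.* Suppose that all such maps extend. There is an odd map $\mathbb S^0\to N$. A continuous odd map $\mathbb S^{k-1}\to N$ extends to the upper hemisphere of $\mathbb S^k$, and then by oddness to $\mathbb S^k$. Induction gives a continuous odd map $\mathbb S^n\to\mathbb R^n\setminus\{0\}$. The Borsuk–Ulam theorem states that no such map exists. □

## 3. Main results

We start with the lemma on which both necessity and sufficiency rest. It adapts the argument of Lasserre [11], who used a ball inside $K$ to exclude a vanishing combination of gradients. Here that ball is replaced by a sequence of balls shrinking to $\bar x$. A related principle is the bi-Lipschitz invariance of the dimension of tangent cones of subanalytic sets [10].

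**Lemma 3.1.** *Let $h$ be a chart of order $s$. Let $\varphi_j$, $j\in J$, be finitely many functions that vanish at $\bar x$ and are tangentially convex of order $s$ there. Let $S$ be a closed set on which all $\varphi_j\le0$, and suppose that $\operatorname{int}D(h(S))\ne\emptyset$. If*

$$\sum_{j\in J}\lambda_j\xi_j=0,\qquad\lambda_j\ge0,\quad\xi_j\in\partial_T\varphi_j(\bar x),$$

*then $\lambda_j\xi_j=0$ for every $j\in J$.*

*Proof.* We may assume that $\bar x=0$. By Lemma 2.4 there are $u\ne0$ and $\varepsilon,\tau>0$ such that $tv\in h(S)$ whenever $\|v-u\|\le\varepsilon\|u\|$ and $0<t\le\tau$. Put $x_k:=h^{-1}(\tau u/k)$ and $r_k:=\|x_k\|$, so that $0<r_k\to0$. By (2.1) and the injectivity of $h$, there is $c>0$ such that

$$B(x_k,cr_k^s)\subseteq S\quad\text{for all large }k. \tag{3.1}$$

Suppose first that $s=1$. Passing to a subsequence, let $x_k/r_k\to e$. If $d\in B(e,c)$, then $r_kd\in S$ for large $k$, and therefore

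$$\langle\xi_j,d\rangle\le\varphi_j'(0,d)=\lim_{k\to\infty}\frac{\varphi_j(r_kd)}{r_k}\le0.$$

The numbers $\langle\lambda_j\xi_j,d\rangle$ are nonpositive and sum to zero, so each is zero. Since $d$ ranges over an open ball, $\lambda_j\xi_j=0$.

Now let $s>1$. For large $k$, every $y\in B(x_k,cr_k^s)$ satisfies $\|y\|\le2r_k$. By (2.2) and (3.1), there are $\varepsilon_k\ge0$ tending to zero such that $\langle\lambda_j\xi_j,y\rangle\le\varepsilon_kr_k^s$ for all such $y$ and all $j$. These numbers sum to zero, so

$$cr_k^s\|\lambda_j\xi_j\|\le\sup_{y\in B(x_k,cr_k^s)}|\langle\lambda_j\xi_j,y\rangle|\le|J|\,\varepsilon_kr_k^s.$$

Dividing by $r_k^s$ and letting $k\to\infty$ completes the proof. □

The point $\bar x$ is a *KKT point* if

$$\xi_0+\sum_{i\in I}\lambda_i\xi_i=0\quad\text{for some }\xi_0\in\partial_Tf(\bar x),\ \xi_i\in\partial_Tg_i(\bar x),\ \lambda_i\ge0. \tag{3.2}$$

It is *non-trivial* if (3.2) holds with some $\lambda_i>0$. The *Mangasarian–Fromovitz condition* is

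$$0\notin\operatorname{co}\bigcup_{i\in I}\partial_Tg_i(\bar x). \tag{3.3}$$

For a chart $h$ we consider the conditions

$$\text{(A)}\quad h(K)\subseteq\operatorname{cl}\operatorname{int}D(h(K)),\qquad\qquad\text{(B)}\quad h(L^<)\subseteq D(h(L)).$$

Condition (A) takes the place of Slater's condition and (1.1). Condition (B) takes the place of the hypotheses on $L^<$. We can now state the main theorem.

**Theorem 3.2.** *Let $s\ge1$. Suppose that the data of* (P) *are tangentially convex of order $s$ at $\bar x$, that the constraints are non-degenerate, and that a chart $h$ of order $s$ satisfies* (A).

(i) *Condition* (3.3) *holds. If $\bar x$ is a local minimizer, then it is a KKT point.*

(ii) *If $\bar x$ is a non-trivial KKT point and $h$ satisfies* (B), *then $\bar x$ is a global minimizer.*

*Proof.* (i) Since $h(K)\neq\emptyset$, condition (A) gives $\operatorname{int}D(h(K))\ne\emptyset$. Apply Lemma 3.1 to $S=K$ and the functions $g_i$, $i\in I$. By non-degeneracy, a relation $\sum_{i\in I}\lambda_i\xi_i=0$ with $\lambda_i\ge0$ and $\xi_i\in\partial_Tg_i(\bar x)$ forces all $\lambda_i=0$. This proves (3.3). It also shows that $\lambda_0>0$ in Lemma 2.5, and division by $\lambda_0$ gives (3.2).

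(ii) Suppose that there is $w\in K\cap L^<$. The set $h(L^<)$ is an open neighborhood of $h(w)$. By (A), the open set $h(L^<)\cap\operatorname{int}D(h(K))$ is nonempty. By (B), it is contained in

$$D(h(L))\cap D(h(K))=D(h(K\cap L)).$$

Thus Lemma 3.1 applies to $S=K\cap L$ and the functions $f-f(\bar x)$ and $g_i$, $i\in I$. It shows that every term of (3.2) vanishes. By non-degeneracy all $\lambda_i=0$, contrary to non-triviality. □

**Remark 3.3.** (a) If Slater's condition holds and $h(K)$ is convex, then (A) holds. Indeed, $h(K)\subseteq D(h(K))$, and a convex set with interior points lies in the closure of its interior.

(b) If $h(L^<)$ is convex and $\bar x\in\operatorname{cl}L^<$, then (B) holds. Indeed, $h(L^<)$ is open, so $t\,h(L^<)\subseteq h(L^<)$ for $0<t\le1$ by [17, Theorem 6.1].

(c) For tangentially convex active constraints, Slater's condition, non-degeneracy and (1.1) imply (A) for $h(x)=x-\bar x$. To see this, put

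$$C:=\{d:g_i'(\bar x,d)\le0,\ i\in I\},\qquad C_0:=\{d:g_i'(\bar x,d)<0,\ i\in I\}.$$

The set $C_0$ is open and lies in $D(K-\bar x)$, and (1.1) gives $K-\bar x\subseteq C$. Let $x_0$ be a Slater point and $d_0:=x_0-\bar x$. For $i\in I$, choose $\xi\in\partial_Tg_i(\bar x)$ with $\langle\xi,d_0\rangle=g_i'(\bar x,d_0)$. The nonzero linear form $\langle\xi,\cdot\rangle$ is nonpositive near $d_0$, hence negative at $d_0$. So $d_0\in C_0$. Sublinearity gives $C+td_0\subseteq C_0$ for $t>0$, and therefore $C\subseteq\operatorname{cl}C_0$.

By (b) and (c), the case $s=1$, $h(x)=x-\bar x$ of Theorem 3.2 contains [18, Theorem 3.8].

**Example 3.4.** Let $\beta(x):=x_1^3x_2/(x_1^6+x_2^2)$ on $\mathbb R^2$, with $\beta(0):=0$. Then $|\beta|\le1/2$, and $\beta(td)\to0$ as $t\downarrow0$ for every $d$. Put $\bar x=0$ and

$$f(x):=(1+\beta(x))(x_2-x_1^3-x_1),\qquad g_1(x):=(1+\beta(x))(|x_1|+x_1^3-x_2).$$

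These functions are continuous, with $f'(0,d)=d_2-d_1$ and $g_1'(0,d)=|d_1|-d_2$. The constraint is non-degenerate, and (3.2) holds with $\lambda_1=1$. The chart $h(x)=(x_1,x_2-x_1^3)$ gives $h(K)=\{u_2\ge|u_1|\}$ and $h(L^<)=\{u_2<u_1\}$. By Theorem 3.2 the origin is a global minimizer.

The theorem of [18] does not apply. Condition (1.1) fails for $y=(-1,0)$, and neither $K$ nor $L^<$ lies in a half-plane. Nor does it apply after this change of variables. The directional derivative of $f\circ h^{-1}$ at $0$ equals $d_2-d_1$ when $d_2\ne0$, but equals $-3/2$ at $d=(1,0)$. It is discontinuous and hence not convex. □

**Corollary 3.5.** *Suppose that one of the following holds for a chart $h$:*

(a) *the data are tangentially convex at $\bar x$, and $h$ is quasisymmetric near $\bar x$;*

(b) *the data are $C^{1,\alpha}$, and $h$ is $(a,b)$-Hölder with $ab>1/(1+\alpha)$;*

(c) *the data are weakly convex, and $h$ is $(a,b)$-Hölder with $ab>1/2$.*

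*Assume Slater's condition, non-degeneracy, $0\notin\partial_Tf(\bar x)$, and convexity of $h(K)$ and $h(L^<)$. Then $\bar x$ is a global minimizer if and only if it is a KKT point.*

*Proof.* Since $0\notin\partial_Tf(\bar x)$, there is $d$ with $f'(\bar x,d)<0$, so $\bar x\in\operatorname{cl}L^<$. For the same reason, any relation (3.2) is non-trivial. Apply Theorem 3.2 together with Remarks 2.2 and 3.3. □

Sufficiency also has a version without any constraint qualification. It requires (2.2) even for $s=1$, where that estimate holds for all locally Lipschitz tangentially convex functions.

**Proposition 3.6.** *Let $h$ be a chart of order $s\ge1$, and let the data be tangentially convex at $\bar x$ and satisfy* (2.2). *Suppose that $h(K)$ satisfies* (1.1) *at $0$, that $h(L^<)$ is convex, and that $\bar x\in\operatorname{cl}L^<$. If* (3.2) *holds with $\xi_0\ne0$, then $\bar x$ is a global minimizer.*

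*Proof.* Let $\bar x=0$ and suppose that $w\in K\cap L^<$. Choose $t_k\downarrow0$ with $x_k:=h^{-1}(t_kh(w))\in K$, and put $r_k:=\|x_k\|$. By Remark 3.3(b) and (2.1), there is $c>0$ with $B(x_k,cr_k^s)\subseteq L^<$ for large $k$. Applying (2.2) to $f$ on this ball gives

$$\langle\xi_0,x_k\rangle+cr_k^s\|\xi_0\|\le o(r_k^s).$$

Applying (2.2) to the $g_i$ at $x_k$ gives $\langle\xi_0,x_k\rangle=-\sum_{i\in I}\lambda_i\langle\xi_i,x_k\rangle\ge-o(r_k^s)$. Hence $\xi_0=0$, a contradiction. □

The next theorem describes a large class of minimizers that Theorem 3.2 certifies. Like the characterization of KKT sufficiency by invexity [12], it is an existence statement: the construction uses the optimality of $\bar x$. We write $\partial^\circ$ for the Clarke subdifferential.

**Theorem 3.7.** *Let $\bar x$ be the unique global minimizer of* (P). *Let the data be tangentially convex at $\bar x$, and let* (3.3) *hold. Assume that either*

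(a) *$L^<$ is convex and $0\notin\partial_Tf(\bar x)$, or*

(b) *$f$ is Lipschitz near $\bar x$ and $0\notin\partial^\circ f(\bar x)$.*

*Then $\bar x$ is a non-trivial KKT point, and some chart of order $1$ satisfies* (A) *and* (B).

*Proof.* In case (b) we have $\partial_Tf(\bar x)\subseteq\partial^\circ f(\bar x)$, so $0\notin\partial_Tf(\bar x)$ in both cases. The first assertion follows from Lemma 2.5 and (3.3). To construct the chart, let $\bar x=0$ and $f(0)=0$, and write $x=(x',x_n)$.

*Step 1: flattening the level set.* After an orthogonal transformation, $L^<$ coincides near $0$ with $\{x_n<\psi(x')\}$, where $\psi$ is Lipschitz, $\psi(0)=0$, and $\psi$ is directionally differentiable at $0$.

In case (a), $0$ is a boundary point of the open convex set $L^<$, so $\psi$ may be taken concave near $0$. In case (b), choose the last axis so that $f(x+te_n)-f(x)\ge\gamma t$ for some $\gamma>0$, all small $x$ and all small $t\ge0$. The equation $f(x',\psi(x'))=0$ then defines a Lipschitz function near $0$. Every cluster value $\theta$ of the bounded quotient $\psi(tv')/t$ solves $f'(0,(v',\theta))=0$. The left side is strictly increasing in $\theta$, so the quotient converges.

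Extend $\psi$ to a Lipschitz function on $\mathbb R^{n-1}$, and define the bi-Lipschitz map $T(x):=(x',x_n-\psi(x'))$. By (3.3) and separation, the open set $C_0\subseteq D(K)$ of Remark 3.3(c) is nonempty. Lemma 2.4 gives an open ball $U$ with $tU\subseteq K$ for small $t>0$. For every $v$,

$$T^{-1}(tv)/t\to(v',v_n+\psi'(0,v'))\qquad(t\downarrow0),$$

and the right side is a homeomorphism of $\mathbb R^n$ as a function of $v$. The preimage of $U$ under it lies in $D(T(K))$.

Lemma 2.4 now gives an open ball $U'$ with $tU'\subseteq T(K)$ for small $t>0$. Since $K\cap L^<=\emptyset$, we have $U'\subseteq\{v_n>0\}$. Compose $T$ with a linear shear that preserves $x_n$ and moves the center of $U'$ to the last axis. We may then assume that, for some $M>0$,

$$T(L^<)=\{x_n<0\}\quad\text{and}\quad T(K)\supseteq\{x_n\ge M\|x'\|\}\qquad\text{near }0.$$

*Step 2: opening the cone.* Put $\mu(x'):=\min\{1,\|x'\|\}$, $x_n^+:=\max\{x_n,0\}$, and

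$$R(x):=\big(x',\ x_n-(1-\mu(x'))\min\{x_n^+,M\|x'\|\}\big).$$

The map $R$ is locally Lipschitz, is an increasing bijection on each vertical line, and satisfies $\|x\|\le(M+2)\|R(x)\|$. It is therefore a homeomorphism of $\mathbb R^n$. It fixes $\{x_n\le0\}$ pointwise and maps $\{x_n\ge M\|x'\|\}$ onto $\{x_n\ge M\mu(x')\|x'\|\}$.

Let $F:=R\circ T$. There is $\varepsilon>0$ such that, within $\operatorname{cl}B(0,\varepsilon)$,

$$F(L^<)=\{x_n<0\},\qquad F(K)\supseteq\{x_n\ge M\|x'\|^2\}. \tag{3.4}$$

*Step 3: an inversion.* Let $Q:=B(0,\varepsilon)\cap\{x_n<0\}$ and $p:=-\varepsilon e_n$. Rescale each ray from $p/2$ linearly so that $Q$ is mapped onto $B(p/2,\varepsilon/2)$. This homeomorphism of $\mathbb R^n$ fixes $0$ and $p$. It is a diffeomorphism near $0$, because the boundary of $Q$ is flat there.

Follow it by an inversion centered at $p$ and a suitable isometry. We obtain a homeomorphism $G$ of $\mathbb R^n\setminus\{p\}$ onto an open set, which is a diffeomorphism near $0$, with $G(0)=0$ and $G(Q)=\{u_n<0\}$. In particular, its derivative at $0$ preserves each of the half-spaces $\{x_n<0\}$ and $\{x_n>0\}$.

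Set

$$\Omega:=F^{-1}(B(0,\varepsilon))\cup\{f>0\},\qquad h:=G\circ F|_\Omega.$$

Uniqueness of the minimizer gives $K\subseteq\Omega$, and (3.4) gives $F^{-1}(p)\notin\Omega$. So $h$ is a chart. Near $0$ it is Lipschitz and satisfies $\|x\|\le C\|h(x)\|$ for some $C$, so it has order $1$.

Since $L^<\cap\Omega=F^{-1}(Q)$, we have $h(L^<)=\{u_n<0\}$. This proves (B), and by injectivity it gives $h(K)\subseteq\{u_n\ge0\}$. If $u_n>0$, then $G^{-1}(tu)=tv+o(t)$ with $v_n>0$, so $u\in D(h(K))$ by (3.4). This proves (A). □

For smooth data, Theorem 3.2 covers $ab>1/2$. To go further we use the antipodal symmetry of homogeneous quadratic inequalities, a familiar tool in the study of their topology [1]. The deformation in the next proof is the one used in hidden convex optimization [5].

**Lemma 3.8.** *Let $h$ be an $(a,b)$-Hölder chart with $ab>1/(2+\alpha)$. Let $\varphi_j$, $j\in J\neq\emptyset$, be finitely many $C^{2,\alpha}$ functions with $\varphi_j(\bar x)=0$ and $\nabla\varphi_j(\bar x)\ne0$. Suppose that $\bar x\in S\subseteq\Omega$, that $h(S)$ is convex with nonempty interior, and that*

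$$\{\max_j\varphi_j<0\}\subseteq S\subseteq\{\max_j\varphi_j\le0\}\qquad\text{near }\bar x.$$

*Then there is no relation $\sum_{j\in J}\lambda_j\nabla\varphi_j(\bar x)=0$ with all $\lambda_j>0$.*

*Proof.* Let $\bar x=0$, $s:=1/(ab)$ and $r:=2+\alpha$, so that $s<r\le3$. Write

$$\varphi_j(x)=\langle p_j,x\rangle+q_j(x)+O(\|x\|^r)$$

with quadratic forms $q_j$, and suppose that such a relation exists. Let $W$ be the span of the $p_j$, let $Z:=W^\perp$, and let $\pi$ be the orthogonal projection onto $Z$.

If $w\in W$ and all $\langle p_j,w\rangle\le0$, then the relation forces all these numbers to vanish, so $w=0$. By compactness there is $\kappa>0$ with

$$\max_j\langle p_j,w\rangle\ge\kappa\|w\|\qquad(w\in W). \tag{3.5}$$

Define

$$N:=\{z\in Z:\text{there is }w\in W\text{ with }\langle p_j,w\rangle+q_j(z)<0\text{ for all }j\}.$$

This set is open in $Z$ and invariant under multiplication by nonzero scalars. By (3.5), $0\notin N$. We shall contradict Lemma 2.6.

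*Step 1: a deformation of $S$.* Choose $B(u_0,\rho)\subseteq h(S)$. For $x\in S$ near $0$ and small $\tau>0$, put

$$y:=h^{-1}\big((1-\tau)h(x)+\tau u_0\big).$$

The positive constants below do not depend on $x$ or $\tau$. Hölder continuity of $h^{-1}$ gives $\|y-x\|\le C_1\tau^b$. Convexity gives $B(h(y),\tau\rho)\subseteq h(S)$, so Hölder continuity of $h$ gives $B(y,c_1\tau^{1/a})\subseteq S$.

Near $0$, the derivative of $\varphi_j$ in the direction $p_j/\|p_j\|$ is at least $\|p_j\|/2$. As $\varphi_j\le0$ on the last ball, it follows that $\varphi_j(y)\le-c_2\tau^{1/a}$. Write $\delta:=C_1\tau^b$ and $P_\delta(x):=y$. Then $P_\delta$ is continuous, and

$$\|P_\delta(x)-x\|\le\delta,\qquad\varphi_j(P_\delta(x))\le-c_3\delta^s\quad(j\in J). \tag{3.6}$$

*Step 2: passing to $N$.* We claim that, for each $M>0$ and all sufficiently small $\delta$,

$$x\in S,\quad\|x\|\le M\delta\quad\Longrightarrow\quad\pi P_\delta(x)\in N. \tag{3.7}$$

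Write $P_\delta(x)=z+w$ with $z\in Z$ and $w\in W$. All estimates that follow are uniform in $x$. By (3.6), $\|z+w\|=O(\delta)$ and $\langle p_j,w\rangle\le O(\delta^2)$. Hence $\|w\|=O(\delta^2)$ by (3.5), and $q_j(z+w)=q_j(z)+O(\delta^3)$. Using (3.6) again,

$$\langle p_j,w\rangle+q_j(z)\le-c_3\delta^s+O(\delta^r)<0$$

for small $\delta$. This proves (3.7). Taking $x=0$ shows that $N\ne\emptyset$.

*Step 3: filling spheres.* Let $k\ge1$ and let $\sigma:\mathbb S^{k-1}\to N$ be continuous. We show that $\sigma$ extends to the closed unit ball. After multiplying $\sigma$ by a large constant, we may assume that every point of $Z$ at distance at most $1$ from its image belongs to $N$.

A vector $w$ that witnesses $\sigma(\theta)\in N$ also works for nearby $\theta$, and the set of witnesses is convex. A partition of unity therefore gives a continuous map $w:\mathbb S^{k-1}\to W$ with $\langle p_j,w(\theta)\rangle+q_j(\sigma(\theta))<0$ for all $j$ and $\theta$. Define a continuous map on the closed unit ball by

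$$\Gamma_\delta(t\theta):=t\delta\,\sigma(\theta)+t^2\delta^2w(\theta),\qquad0\le t\le1,\quad\theta\in\mathbb S^{k-1}.$$

As $\delta\downarrow0$ we have, uniformly in $t$ and $\theta$,

$$\varphi_j(\Gamma_\delta(t\theta))=t^2\delta^2\big(\langle p_j,w(\theta)\rangle+q_j(\sigma(\theta))+o(1)\big).$$

Thus, for small $\delta$, the values of $\Gamma_\delta$ lie in $S$ and have norm at most $M\delta$, with $M$ independent of $\delta$.

By (3.7), the map $\Theta:=\delta^{-1}\pi\circ P_\delta\circ\Gamma_\delta$ sends the ball into $N$. By (3.6), $\|\Theta(\theta)-\sigma(\theta)\|\le1$ on the sphere. Line segments therefore give a homotopy in $N$ from $\sigma$ to $\Theta|_{\mathbb S^{k-1}}$, so $\sigma$ extends to the ball. This contradicts Lemma 2.6. □

**Theorem 3.9.** *Let the data be $C^{2,\alpha}$, and assume Slater's condition and non-degeneracy. Let $h$ be an $(a,b)$-Hölder chart with $ab>1/(2+\alpha)$ such that $h(K)$ is convex.*

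(i) *Suppose that every proper subfamily of $(\nabla g_i(\bar x))_{i\in I}$ is linearly independent, which is automatic if $|I|\le2$. If $\bar x$ is a local minimizer, then it is a KKT point.*

(ii) *Suppose that $I\ne\emptyset$ and that* (3.2) *holds with $\lambda_i>0$ for all $i\in I$. If $h(L^<)$ is convex, then $\bar x$ is a global minimizer.*

*Proof.* (i) Suppose that $\lambda_0=0$ in Lemma 2.5. Then $I\neq\emptyset$, and the independence hypothesis forces $\lambda_i>0$ for all $i\in I$. This contradicts Lemma 3.8 with $S=K$.

(ii) Lemma 3.8 with $S=K$ shows that $\nabla f(\bar x)\ne0$. Hence $\bar x\in\operatorname{cl}L^<$, and $h(L^<)\cup\{0\}$ is convex. Suppose that $K\cap L^<\ne\emptyset$, and put $S:=(K\cap L^<)\cup\{\bar x\}$. Then $h(S)$ is convex. It has interior points, because the open set $h(L^<)$ meets $h(K)\subseteq\operatorname{cl}\operatorname{int}h(K)$. Now (3.2) contradicts Lemma 3.8 for the functions $f-f(\bar x)$ and $g_i$, $i\in I$. □

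The remaining examples show that the bounds are sharp. In all of them $\bar x=0$, Slater's condition and non-degeneracy hold, and $f$ is linear and nonconstant. We write $t^{\langle p\rangle}:=\operatorname{sgn}(t)|t|^p$.

**Example 3.10.** Let $a,b\in(0,1]$ with $r:=1/(ab)>1$. The chart

$$h(x):=\big(x_1^{\langle1/b\rangle},x_2^{\langle a\rangle}\big) \tag{3.8}$$

is $(a,b)$-Hölder and maps the curve $x_2=x_1^{\langle r\rangle}$ onto the line $u_2=u_1$.

(a) Let $f=x_1$, $g_1=-x_2$ and $g_2=x_2-x_1^{\langle r\rangle}$. For $r=3$ this is the classical Kuhn–Tucker cusp. The set $h(K)=\{0\le u_2\le u_1\}$ is convex. The origin is the global minimizer, but it is not a KKT point.

(b) Let $f=x_2$ and $g_1=x_1^{\langle r\rangle}-x_2$. The sets $h(K)=\{u_2\ge u_1\}$ and $h(L^<)=\{u_2<0\}$ are convex. The origin is a KKT point with $\lambda_1=1$, but it is not a local minimizer.

Hence both parts of Theorem 3.2 fail, for every $s>1$, if $o$ is replaced by $O$ in (2.2). The data are $C^{1,\alpha}$ when $r=1+\alpha$, and $C^{2,\alpha}$ when $r=2+\alpha$. So Corollary 3.5(b) and Theorem 3.9 fail at every pair $(a,b)$ on their thresholds.

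In (a) and (b) we may also replace $t^{\langle r\rangle}$ by an odd increasing $C^1$ bijection $\chi$ that equals $t/\log(1/|t|)$ near $0$, and use the chart $(\chi(x_1),x_2)$. Thus, for $C^1$ data, both conclusions can fail for a chart that is $(1,b)$-Hölder for every $b<1$. □

**Example 3.11.** Let $ab=1/2$. The additional hypotheses of Theorem 3.9 are needed even for quadratic data.

(a) In $\mathbb R^3$, let $f=x_1$, $g_1=-x_3$, $g_2=x_3-x_1x_2$ and $g_3=-x_1-x_2$. The chart $(x_1^{\langle1/b\rangle},x_2^{\langle1/b\rangle},x_3^{\langle a\rangle})$ maps $K$ onto the convex cone

$$\{u:u_1,u_2\ge0,\ 0\le u_3\le\sqrt{u_1u_2}\}.$$

The origin is a global minimizer but not a KKT point. So the independence condition cannot be omitted.

(b) In $\mathbb R^2$, let $f=x_2$, $g_1=-x_2-x_1^2$ and $g_2=-x_1$. The chart (3.8) gives the convex sets $h(K)=\{u_1\ge0,\ u_2\ge-u_1\}$ and $h(L^<)=\{u_2<0\}$. The origin is a KKT point with multipliers $(1,0)$, but not a local minimizer. So strict complementarity cannot be omitted.

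(c) Delete $g_2$ in (b). Strict complementarity now holds, and $h(K)=\{u_2\ge-|u_1|\}$ satisfies (A). So convexity of $h(K)$ cannot be replaced by (A) in Theorem 3.9(ii). □

**Example 3.12.** In Theorem 3.2(i), condition (A) cannot be replaced by Slater's condition together with (1.1) for $h(K)$. Take the problem of Example 3.10(a) with $r=3$, and the bi-Lipschitz chart $h(z)=ze^{\mathrm i\log|z|}$, $h(0)=0$, of $\mathbb C=\mathbb R^2$. The set $h(K)$ contains the spiral $h([0,\infty))$, which meets every ray from $0$ at nonzero points arbitrarily close to $0$. So $h(K)$ satisfies (1.1), although the minimizer is not a KKT point. □

We finish with a summary of the admissible charts for non-degenerate constraints.

| Data | Other hypotheses | Admissible charts | Counterexample beyond the range |
|---|---|---|---|
| tangentially convex | (A), (B) | order $1$ | Example 3.10 |
| $C^{1,\alpha}$ | (A), (B) | $ab>1/(1+\alpha)$ | Example 3.10 |
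| weakly convex, in particular polynomial | (A), (B) | $ab>1/2$ | Example 3.11 |
| $C^{2,\alpha}$ | those of Theorem 3.9 | $ab>1/(2+\alpha)$ | Example 3.10 |

## References

[1] A. Agrachev and A. Lerario, *Systems of quadratic inequalities*, Proc. London Math. Soc. **105** (2012), 622–660.

[2] A. Ben-Tal, *On generalized means and generalized convex functions*, J. Optim. Theory Appl. **21** (1977), 1–13.

[3] N. H. Chieu, V. Jeyakumar, G. Li and H. Mohebi, *Constraint qualifications for convex optimization without convexity of constraints: new connections and applications to best approximation*, Eur. J. Oper. Res. **265** (2018), 19–25.

[4] J. Dutta and C. S. Lalitha, *Optimality conditions in convex optimization revisited*, Optim. Lett. **7** (2013), 221–229.

[5] I. Fatkhullin, N. He and Y. Hu, *Stochastic optimization under hidden convexity*, arXiv:2401.00108.

[6] I. Fatkhullin, N. He, G. Lan and F. Wolf, *Global solutions to non-convex functional constrained problems with hidden convexity*, arXiv:2511.10626.

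[7] J. Heinonen, *Lectures on Analysis on Metric Spaces*, Springer, New York, 2001.

[8] Q. Ho, *Necessary and sufficient KKT optimality conditions in non-convex optimization*, Optim. Lett. **11** (2017), 41–46.

[9] A. Kabgani, M. Soleimani-damaneh and M. Zamani, *Optimality conditions in optimization problems with convex feasible set using convexificators*, Math. Methods Oper. Res. **86** (2017), 103–121.

[10] S. Koike and L. Paunescu, *The directional dimension of subanalytic sets is invariant under bi-Lipschitz homeomorphisms*, Ann. Inst. Fourier **59** (2009), 2445–2467.

[11] J. B. Lasserre, *On representations of the feasible set in convex optimization*, Optim. Lett. **4** (2010), 1–5.

[12] D. H. Martin, *The essence of invexity*, J. Optim. Theory Appl. **47** (1985), 65–76.

[13] J. E. Martínez-Legaz, *Optimality conditions for pseudoconvex minimization over convex sets defined by tangentially convex constraints*, Optim. Lett. **9** (2015), 1017–1023.

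[14] J. Matoušek, *Using the Borsuk–Ulam Theorem*, Springer, Berlin, 2003.

[15] H. Mohebi, *Constrained best approximation with nonsmooth nonconvex constraints*, arXiv:1903.07723.

[16] B. N. Pshenichnyi, *Necessary Conditions for an Extremum*, Marcel Dekker, New York, 1971.

[17] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[18] N. Sisarat, R. Wangkeeree and G. M. Lee, *KKT optimality conditions in non-smooth, non-convex optimization*, J. Nonlinear Convex Anal. **19** (2018), 1319–1329.
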